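# The Leading Constant in the Non-Adaptive Pooled Data Problem Cannot Be Computed from the Misclassification Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooled data problem with multinomial noise, every item in a pool is misread independently according to one fixed matrix, and a test returns the histogram of the readings. If the matrix has positive entries and distinct rows, the best non-adaptive design recovers all $n$ labels with $\Theta(n\log n)$ tests. We prove that no algorithm approximates the leading constant to a prescribed precision from the matrix and the label proportions.

More precisely, every Turing machine can be converted into rational proportions, a rational matrix and numbers $c_1<c_2$. If the machine halts, then $(c_1+o(1))n\log n$ tests suffice. If it does not, then for every $c<c_2$ all non-adaptive designs with $cn\log n$ tests fail with probability tending to one. Consequently, no effective method of deriving lower bounds is tight for all matrices. The number of labels is part of the input, the errors are not uniform over the wrong labels, and the gap $c_2-c_1$ depends on the machine. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

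## 1 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

### 1.1 Distances between distributions

The Bhattacharyya distance and the Chernoff information of two distributions on a finite set are

$$B(\mu,\mu')=-\log\sum_y\sqrt{\mu(y)\mu'(y)},\qquad C(\mu,\mu')=-\min_{0\le s\le1}\log\sum_y\mu(y)^s\mu'(y)^{1-s}.$$

They satisfy $\frac12\mathrm{TV}^2\le B\le C$, where TV is the total variation distance. Neither increases when both distributions are passed through the same channel.

### 1.2 Functions of signs

For a vector $\sigma$ with entries $\pm1$, let $\sigma^S=\prod_{j\in S}\sigma_j$. Unless stated otherwise, the mean of a function of $\sigma$ is taken over uniform signs. The function is *symmetric* if it is invariant under permutations of the entries.

## 2 Introduction

### 2.1 The pooled data problem

Each of $n$ items carries one of $d$ labels. A test is applied to a set of items, called a pool, and reports how often each label occurs in it. The aim is to find all labels with few tests. We consider non-adaptive designs, in which all pools are chosen in advance.

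### 2.2 Noisy model

Arends (2022) studied tests that read each item correctly with probability $p$ and otherwise give it a uniformly random wrong label. An outcome is then a sum of independent multinomial vectors. As that thesis observes, errors in applications such as genotyping need not be uniform. We therefore allow a general matrix $W$, where $W_{ab}$ is the probability that label $a$ is read as $b$. The same matrix applies to every item, whatever the size or content of its pool.

### 2.3 Results in prior research

Without noise, the required number of tests is an explicit multiple of $n/\log n$ (El Alaoui et al., 2019; Scarlett & Cevher, 2017). Scarlett and Cevher also gave a lower bound for general noise and asked whether it is tight. Using their framework, Arends (2022) derived a lower bound of order $n$ for constant $p$ and asked for sharper bounds. For two labels, Hahn-Klimroth and Kaaser (2022) gave an algorithm that uses $O(n\log n)$ tests, in a model where pools may repeat items. Li et al. (2026) studied random designs when one label is sparse.

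The closest exact result concerns group testing, where a test only reports whether a defective item is present. For constant prevalence and noisy outcomes, Hintze et al. (2024) showed that the best non-adaptive design uses $(c+o(1))n\log n$ tests, with an explicit $c$.

Uncomputability is known for some other limits in information theory, including quantum capacity and Gaussian network capacity (arXiv:2612.19998; arXiv:2612.51166). Our source of hardness is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025), which builds on Ji et al. (2020).

### 2.4 Research problem

The results above suggest looking for a formula for the leading constant under multinomial noise, together with a matching lower bound. We show that for general $W$ there is no formula that can be evaluated to arbitrary precision. We also show that no effective family of lower bounds is always tight.

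### 2.5 Setup

Suppose that two labels are nearly indistinguishable. The information that the tests give about an item with one of these labels is a sum over its pools. This sum is random, because it depends on the other labels in those pools. The error exponent is approximately its mean minus half its variance, and the variance depends on how the pools overlap.

Section 3 states the main theorem and reduces it to such exponents. Section 4 shows that minimizing a quadratic function of the overlaps is as hard as the halting problem. Section 5 contains the main step. Since the noise cannot refer to the pool, both the preferred pool sizes and the quadratic function must arise from the anonymity of the readings. We show that a single matrix can produce them. Section 6 combines these results.

## 3 Setting

### 3.1 Items, labels and tests

An *instance* $(\pi,W)$ consists of a rational probability vector $\pi\in(0,1)^d$ and a rational stochastic $d\times d$ matrix $W$ with positive entries and distinct rows $W_1,\dots,W_d$. We let $n$ run through the integers for which $n\pi$ is integral. The label vector $\beta$ is uniform on the set $\mathcal B(\pi)$ of vectors in $[d]^n$ with proportions $\pi$.

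A *design* $G$ is a finite multiset of non-empty sets of items, and $|G|$ is its number of pools. A pool containing $N_a$ items of label $a$ has outcome

$$Y=\sum_{a=1}^d M_a,\qquad M_a\sim\mathrm{Multin}(N_a,W_a).$$

Given $\beta$, all these vectors are independent, also across tests. The decoder knows $\pi$, $W$ and $G$, and its error probability is $P_e=\mathbb P(\hat\beta\ne\beta)$.

### 3.2 Estimating the label vector

Let $c^+$ be the infimum of all $c$ for which some designs with at most $cn\log n$ tests, and some decoders, achieve $P_e\to0$. Let $c^-$ be the supremum of all $c$ for which all such designs and decoders have $P_e\to1$. Then $c^-\le c^+$. We do not assume that they are equal.

**Theorem 1.** *There is an algorithm that, given a Turing machine $\mathcal M$, outputs a number of labels $d$, an instance $(\pi,W)$ and rational numbers $0<c_1<c_2$ such that*

1. *if $\mathcal M$ halts, then $c^+\le c_1$;*
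2. *if $\mathcal M$ does not halt, then $c^-\ge c_2$.*

**Corollary 2.** *Let the number of labels be part of the input.*

1. *No algorithm, given an instance and a rational $\delta>0$, always returns a number within $\delta$ of the interval $[c^-,c^+]$.*
2. *No algorithm, given an instance, always enumerates rational lower bounds on $c^+$ whose supremum is at least $c^-$.*

*Proof.* The first algorithm, with $\delta=(c_2-c_1)/3$, would decide whether $\mathcal M$ halts. The second would list a number above $c_1$ exactly when $\mathcal M$ does not halt, so the non-halting machines would be recursively enumerable. □

### 3.3 Genie argument

Consider a pool consisting of one unknown item and other items whose labels $x=(x_1,\dots,x_{k-1})$ are revealed. Let $B_{ab}(x)$ and $C_{ab}(x)$ be the two distances between the laws of the outcome when the unknown label is $a$ and when it is $b$. For a design $G$, define

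$$F^B_{ab}(G)=-\sum_i\log\mathbb E\exp\Big(-\sum_{P\in G:\,i\in P}B_{ab}(\beta_{P\setminus i})\Big).$$

In this definition the labels are independent with law $\pi$. Define $F^C_{ab}(G)$ in the same way from $C_{ab}$.

**Lemma 3** (Upper bound). *Every non-empty design $G$ satisfies $c^+\le|G|/\min_{a\ne b}F^B_{ab}(G)$.*

**Lemma 4** (Lower bound). *Let $a\ne b$. If $F^C_{ab}(G)\le r|G|$ for every design $G$, then $c^-\ge1/r$.*

Both lemmas are proved in Appendix A. There we also show that $C_{ab}(x)=O(1/k)$ for pools of size $k$. Hence $0<c^-\le c^+<\infty$ for every instance.

### 3.4 Subgroup tests

Let $\Gamma$ be the free group on a finite non-empty set $\mathcal S$, and let $\Gamma_R$ be the set of its elements of length at most $R$. Let $\mathcal A$ be a family of subsets of $\Gamma_R$. A point $x$ in a right action of $\Gamma$ *passes* if $\{w\in\Gamma_R:xw=x\}\in\mathcal A$.

**Theorem 5** (Bowen et al., 2024, 2025). *From a Turing machine $\mathcal M$ one can compute $\mathcal S$, $R\ge2$, $\mathcal A$ and a rational $\lambda\in(0,1)$ with the following properties. If $\mathcal M$ halts, then $\Gamma$ acts on some non-empty finite set in which every point passes. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action.*

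This combines Theorems 7.3 and 7.4 of the first paper, the latter being Theorem 1.1 of the second. In their terminology, a point passes when its stabilizer passes every challenge of positive probability.

## 4 Designs that encode a subgroup test

Fix the output of Theorem 5. We first express passing through containments between pools, and then express these containments through a quadratic function.

### 4.1 Types of pools

Let $I=|\Gamma_{4R}|$, and call the elements of $[I]$ *identifiers*. The *root* of a map $\chi:\Gamma_R\to[I]$ is $\chi(1)$. Two such maps $\chi,\chi'$ *clash* in either of the following cases:

- they are different and have the same root;
- possibly after exchanging them, $\chi(w)=\chi'(1)$ and $\chi(ws)\ne\chi'(s)$ for some $w\in\Gamma_{R-1}$ and $s\in\mathcal S^{\pm1}$.

A *chart* is a map that does not clash with itself and satisfies $\{w:\chi(w)=\chi(1)\}\in\mathcal A$.

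Put $\Omega=[I]\times[2]$, $A_\iota=\{\iota\}\times[2]$ and $A_\chi=\chi(\Gamma_R)\times[2]$. A *type* is either a chart or a subset of $\Omega$ that contains some $A_\iota$. A pool of type $A_\iota$ is called a *core* with identifier $\iota$. Two types *conflict* if they are equal, if both are types of cores, or if they are clashing charts.

Pools have the following *demands*.

- **(D1)** A pool of type $A\subseteq\Omega$ must contain a pool of type $A\setminus\{u\}$. There is one such demand for each $u\in A$ for which this set is a type.
- **(D2)** A pool of type $\chi$ must contain a pool of type $A_\chi$.
- **(D3)** A core with identifier $\iota$ must be contained in a chart pool with root $\iota$.

A *bond* consists of a type, one of its demands, and a type that can meet this demand.

Types are encoded by pool sizes. Assign distinct powers of two $e_u$ and $e_\chi$ to the elements of $\Omega$ and to the charts. Choose an integer $\kappa$ larger than their sum, and larger than two plus the number of conflicts and bonds. Put $M=I^2\kappa$. Type $A$ has size $\sum_{u\in A}(M+e_u)$, and type $\chi$ has the size of $A_\chi$ plus $e_\chi$.

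These sizes are distinct. Let $\mathcal K$ be the set of them, and let $K\ge\max\mathcal K$ be even. We identify a type with its size. In this section all pools have sizes in $\mathcal K$. Two members of a design *collide* if their types conflict and they share at least $\kappa$ items.

### 4.2 Recovering an action

**Lemma 6.** *One can compute a rational $\gamma\in(0,1)$ such that the following holds.*

1. *If $\mathcal M$ halts, there is a non-empty design in which all demands are met and pools of conflicting types are disjoint.*
2. *Otherwise, every design $G$ without collisions has at least $\gamma|G|$ pools with an unmet demand.*

*Proof.* (1) Take a finite action in which all points pass. Greedily give the points identifiers so that distinct points within distance $4R$ get different ones. Then $\chi_x(w)=\mathrm{id}(xw)$ is a chart for every point $x$.

For each point $y$ and each $j\in[2]$, create a block of $M+e_{(\mathrm{id}(y),j)}$ items. For each point $x$ and each type $A\subseteq A_{\chi_x}$, form the pool consisting of the blocks $(y,j)$ with $y\in x\Gamma_R$ and $(\mathrm{id}(y),j)\in A$. Identical pools are kept only once. The chart pool of $x$ is its pool of type $A_{\chi_x}$ together with $e_{\chi_x}$ new items.

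All demands are met. If pools built from $x$ and $x'$ intersect, then the identifiers are distinct on $x\Gamma_R\cup x'\Gamma_R$. Such pools therefore coincide or have types that do not conflict.

(2) Join two pools when one contains the other. Since there are no collisions, a pool lies in at most one pool of each type and contains at most $2^K$ pools. The degrees are thus at most $\Delta=|\mathcal K|+2^K$. Call a pool *$j$-safe* if all pools within distance $j$ have their demands met.

Let $P$ be a 1-safe pool with chart $\chi$. By (D2) and (D1), it contains a pool of every type $A\subseteq A_\chi$. In particular it contains a core $Q_P(\iota)$ for each $\iota\in\chi(\Gamma_R)$. These cores pairwise share fewer than $\kappa$ items, so they cover all but at most $(I^2+1)\kappa$ items of $P$. Any other core inside $P$ has at least $2M$ items and would collide with one of them. So they are the only cores inside $P$.

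For $w\in\Gamma_R$, let $P[w]$ be the chart pool with root $\chi(w)$ that contains $Q_P(\chi(w))$. It exists by (D3), and it is unique because there are no collisions. It lies within distance two of $P$, and

$$P[w]=P\iff\chi(w)=\chi(1).\tag{4.1}$$

We claim that if $P$ is 3-safe, then

$$P[w][s]=P[ws]\qquad(w\in\Gamma_{R-1},\ s\in\mathcal S^{\pm1}).\tag{4.2}$$

Let $P'=P[w]$ have chart $\chi'$. Both pools contain $Q=Q_P(\chi(w))$, so their charts do not clash. Hence $\chi'(s)=\chi(ws)=:\iota$. Each of $P$ and $P'$ contains a pool of type $A_{\chi(w)}\cup A_\iota$. Each of these two pools contains a core with identifier $\chi(w)$, which must be $Q$. Since they do not collide, they coincide. A core with identifier $\iota$ inside this pool equals both $Q_P(\iota)$ and $Q_{P'}(\iota)$. This proves (4.2).

Let $X$ be the set of chart pools. For $s\in\mathcal S$, the map $P\mapsto P[s]$ is injective on the 3-safe chart pools, because $P[s][s^{-1}]=P$. Extend it to a permutation of $X$. This defines an action of $\Gamma$, and $Ps^{-1}=P[s^{-1}]$ whenever $P$ is 5-safe. If $P$ is 7-safe, induction with (4.2) gives $Pw=P[w]$ for all $w\in\Gamma_R$. Then $P$ passes, by (4.1).

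Suppose that $b$ pools have an unmet demand. Theorem 5 gives $\lambda|X|\le b(\Delta+1)^7$. Every 1-safe pool contains a core and is within distance two of $X$. Thus $|G|\le b(\Delta+1)+|X|(\Delta+1)^2$, and $\gamma=\lambda/(2(\Delta+1)^9)$ suffices. □

### 4.3 A quadratic function of the overlaps

Given coefficients $a(k,j)$, define

$$a_T(G)=\sum_{P\in G:\,T\subseteq P}a(|P|,|T|).$$

Here and below, $T$ ranges over sets of at least two items.

**Lemma 7.** *One can compute algebraic numbers $a(k,j)$ and $b(k)$, for $k\in\mathcal K$ and $2\le j\le k$, and a number $\Lambda$ such that the following holds.*

1. *If $\mathcal M$ halts, some non-empty design $G$, with every item in at most $|\mathcal K|$ pools, satisfies*
$$\sum_{P\in G}b(|P|)+\sum_Ta_T(G)^2\le\frac\gamma5|G|.$$
2. *Otherwise, for every design $G$ there are numbers $\theta_T$ with*
$$\sum_{P\in G}b(|P|)+\sum_T\big(2\theta_Ta_T(G)-\theta_T^2\big)\ge\gamma|G|.\tag{4.3}$$
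*They vanish unless $T$ lies in a pool, and $\sum_{T\supseteq\{i,j\}}|\theta_T|\le\Lambda$ for all items $i\ne j$.*

*Proof.* Define the coefficients as follows, and let all others be zero.

- Put $a(k,2)=a_0$ for all $k$, where $a_0>0$ is rational and $a_0^2K^2|\mathcal K|\le\gamma/5$.
- Give each conflict its own *order* $j\in[3,\kappa]$. Put $a(k,j)=2^K$ for the one or two types $k$ involved.
- Give each bond its own order $j\in(k'-\kappa,k']$, where $k'$ is the smaller of its two sizes. Put $a(k,j)=\binom{k'}j^{-1/2}$ for one of its types and $a(k,j)=-\binom{k'}j^{-1/2}$ for the other.

Let $s_c(k)$ and $s_b(k)$ be the sums of $\binom kj a(k,j)^2$ over conflict orders and over bond orders. Then $s_c\le8^K$ and $s_b\le2^K$. Let $b(k)$ be twice the number of demands of type $k$, minus $s_c(k)+s_b(k)$.

(1) Take the design of Lemma 6 and expand the squares. The terms $s_c$ and $s_b$ cancel, conflicts give no cross terms, and each demand contributes $-2$. The remainder comes from $|T|=2$ and is at most $a_0^2K^2|\mathcal K||G|$.

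(2) Let $D=(1+3\cdot2^K+8^K)/a_0^2$. Call a pair of items *heavy* if it lies in more than $D$ pools. Let $G_1$ consist of the pools containing no heavy pair. Let $G_0$ consist of the pools of $G_1$ that collide with no other pool of $G_1$. Define

$$\theta_T=\begin{cases}a_0D&\text{if $T$ is a heavy pair},\\ a_T(G_1)&\text{if $|T|$ is a conflict order},\\ a_T(G_0)&\text{if $|T|$ is a bond order},\end{cases}$$

and $\theta_T=0$ otherwise. We can take $\Lambda=4^KD$. We bound the three parts of the sum over $T$ in (4.3).

The heavy pairs contribute at least $a_0^2D\,|G\setminus G_1|$.

For conflict orders we have $0\le\theta_T\le a_T(G)$. They contribute at least

$$\sum\theta_T^2\ge\sum_{P\in G_1}s_c(|P|)+4^K|G_1\setminus G_0|.$$

For bond orders we have $|\theta_T|\le1$, since $T$ lies in at most one pool of each type in $G_0$. They contribute at least $\sum\theta_T^2-2\cdot2^K|G\setminus G_0|$. Here $\sum\theta_T^2$ equals $\sum_{P\in G_0}s_b(|P|)$ minus twice the sum of the ratios

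$$\binom{|P\cap P'|}{j}\Big/\binom{k'}{j}.$$

This sum runs over all bonds and all $P,P'\in G_0$ of the demanding and the supplying type.

Fix $P$ and one of its demands. Two pools $P'$ with non-zero ratio would have conflicting types and would share at least $2(k'-\kappa)-|P|\ge\kappa$ items. So there is at most one such pool. Its ratio is at most one. If the demand is unmet in $G_0$, the ratio is at most $(k'-j)/k'\le1/2$.

Add the three parts and apply Lemma 6 to $G_0$. The left side of (4.3) is at least

$$\gamma|G_0|+(4^K-3\cdot2^K)|G_1\setminus G_0|+(a_0^2D-3\cdot2^K-8^K)|G\setminus G_1|\ge\gamma|G|.\qquad\square$$

## 5 Construction of the noise

The next lemma shows that one matrix can favour any finite set of pool sizes. On those sizes, it can also give the information in a test any prescribed small dependence on the other members of the pool.

**Lemma 8.** *Let $\mathcal K\subseteq\{2,\dots,K\}$. For $k\in\mathcal K$, let $b(k)$ be a number and let $U_k$ be a symmetric function on $\{\pm1\}^{k-1}$ with mean zero. For every $\delta>0$ there are rational $\varepsilon,g>0$ such that, for all small rational $\tau>0$, there is an instance $(\pi,W)$ with the following properties.*

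*The vector $\pi$ is the average of two distributions $\pi^+$ and $\pi^-$. Let $\sigma\in\{\pm1\}^{k-1}$ be arbitrary, and draw $x_j\sim\pi^{\sigma_j}$ independently.*

1. *Always $C_{12}(x)=O(\tau)$. If $k\in\mathcal K$, then $B_{12}(x)=C_{12}(x)=f_k(\sigma)$ with probability $1-O(\tau^2)$, for a function $f_k$ with*
$$\mathbb Ef_k=\frac{\tau-\tau^2\varepsilon^2b(k)}k+O(\tau^3),\qquad|f_k-\mathbb Ef_k-\tau\varepsilon U_k|\le\delta\tau\varepsilon.$$
2. *For every $k\ge1$ outside $\mathcal K$, we have $\mathbb E\,C_{12}(x)\le(1-g)\tau/k$.*
3. *Any two rows of $W$, other than the pair $W_1,W_2$, have total variation distance at least $g$.*

*For algebraic data, all these objects, the implied constants and the admissible range of $\tau$ can be computed.*

The rest of this section proves the lemma. We may assume that $K$ is even.

### 5.1 Information in a single pool

A reading will be a pair $(z,s)$, where $z$ is a *symbol* from a finite set and $s=\pm1$. Labels 1 and 2 both draw $z$ from a distribution $\nu$. They then draw $s$ with mean $+\sqrt{2\tau V(z)}$ and $-\sqrt{2\tau V(z)}$ respectively, for a function $V\ge0$. Further labels, called *colours*, draw $s$ uniformly. Colour $x$ draws $z$ with probability $\nu(z)\omega_x(z)$, where $\omega_x>0$.

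Consider a pool with one item of label 1 or 2 and $\ell=k-1$ members of colours $x_1,\dots,x_\ell$. Observing the histogram is equivalent to observing the readings $(z_0,s_0),\dots,(z_\ell,s_\ell)$ in random order. Let $\Pi_i$ be the permanent of the matrix $(\omega_{x_j}(z_{i'}))$ with rows $j\in[\ell]$ and columns $i'\ne i$. Given the symbols, position $i$ belongs to the unknown item with probability $p_i=\Pi_i/\sum_{i'}\Pi_{i'}$.

Relative to their average, the two laws of the outcome have densities $1\pm\Xi$, where

$$\Xi=\sum_ip_is_i\sqrt{2\tau V(z_i)}.$$

Under that average the $s_i$ are independent uniform signs, so $\Xi$ has a symmetric law. Hence $B_{12}=C_{12}=-\log\mathbb E\sqrt{1-\Xi^2}$. Put $\Phi=\mathbb E\sum_ip_i^2V(z_i)$. Since $\mathbb E\Xi^2=2\tau\Phi$ and $\Xi^2\le2\tau\max V$,

$$B_{12}=C_{12}=\tau\Phi\,(1+O(\tau))=\tau\Phi+\tau^2\Psi+O(\tau^3).\tag{5.1}$$

Here $\Psi$ is a quadratic form in $V$, and the implied constants depend only on $\max V$.

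We need two expressions for $\Phi$. By the symmetry of the positions,

$$\Phi=\frac1{\ell!}\,\mathbb E\Big[V(z_0)\frac{\Pi_0^2}{\sum_i\Pi_i}\Big],\qquad z_0,\dots,z_\ell\text{ independent with law }\nu.\tag{5.2}$$

Equivalently, $\Phi=\mathbb E[V(z_0)p_0]$, where now $z_0\sim\nu$ and $z_1,\dots,z_\ell$ are the symbols $Z_1,\dots,Z_\ell$ drawn by the colours, in random order. Moving one colour from position $i$ to position $0$ turns the terms of $\Pi_0$ into those of $\Pi_i$. Therefore

$$\frac1{p_0}=1+\mathbb E\Big[\sum_j\frac{\omega_{x_j}(z_0)}{\omega_{x_j}(Z_j)}\,\Big|\,z_0,\dots,z_\ell\Big].$$

As $\mathbb E[1/\omega_{x_j}(Z_j)]=1$, two applications of Jensen's inequality give

$$\Big(1+\sum_j\omega_{x_j}(z_0)\Big)^{-1}\le\mathbb E[p_0\mid z_0]\le\mathbb E\Big[\Big(1+\sum_j\frac{\omega_{x_j}(z_0)}{\omega_{x_j}(Z_j)}\Big)^{-1}\,\Big|\,z_0\Big].\tag{5.3}$$

### 5.2 Two approximation lemmas

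The first lemma selects the pool sizes.

**Lemma 9.** *There are $g\in(0,\frac14)$, at least $K$ distinct rational numbers $u_r\in(0,1)$ and weights $v_r>0$ such that $k\sum_rv_ru_r^{k-1}$ equals $1$ for $k\in\mathcal K$ and is at most $1-3g$ for all other $k\ge1$.*

*Proof.* Gauss–Legendre quadrature on $[0,1]$ with $j$ nodes has interior nodes and positive weights. Its error is a positive multiple of the $2j$-th derivative at an interior point (Davis & Rabinowitz, 1984). So it integrates $u^{k-1}$ exactly for $k\le2j$ and strictly underestimates the integral for $k>2j$.

Average the rules with $K/2$ and $K$ nodes. The expression in the lemma then equals one for $k\le K$, is below one for $k>K$, and tends to zero. The matrix $(u_r^{k-1})_{k\le K}$ has rank $K$. A small change of the weights therefore lowers the values for $k\in[K]\setminus\mathcal K$ and keeps those on $\mathcal K$. For the same reason, we can move the nodes to nearby rationals and restore the equalities. □

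The second lemma supplies the dependence on the signs. A *kind* $r$ has a mass $w_r>0$, a weight $v_r\ge0$ and two finitely supported laws $\alpha_r^+,\alpha_r^-$ on $(0,\infty)$ **with equal means**. Given $\sigma\in\{\pm1\}^\ell$, let $\Sigma_r$ be a sum of independent variables with laws $\alpha_r^{\sigma_1},\dots,\alpha_r^{\sigma_\ell}$. Primes denote independent copies. Put $h(x,y)=xy/(x+y)$, with $h(0,0)=0$. For a finite family of kinds, define

$$H(\sigma)=\sum_{r,r'}v_rw_{r'}\,\mathbb E\,h(\Sigma_r,\Sigma'_{r'}).$$

**Lemma 10.** *Up to adding a function of $\ell$, every symmetric function on $\bigcup_{\ell<K}\{\pm1\}^\ell$ is a uniform limit of functions $H$ with rational data.*

*Proof.* Let $\ell_+$ and $\ell_-$ count the two signs. We first show that every symmetric function equals a function of $\ell$ plus a finite sum of terms

$$(a_+\ell_++a_-\ell_-)\big(1-q_+^{\ell_+}q_-^{\ell_-}\big),\qquad a_\pm\ge0,\ q_\pm\in[0,1].\tag{5.4}$$

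Such sums form a convex cone. If the cone is not the whole space, some non-zero linear functional is non-negative on it. Apply this functional to $q_+^{\ell_+}q_-^{\ell_-}$ to obtain a non-zero polynomial $p(q_+,q_-)$. The functional vanishes on functions of $\ell$, so $p(u,u)=0$ for all $u$. Non-negativity on (5.4) gives

$$q_\pm\,\partial_\pm p(q)\le\partial_\pm p(1,1)\qquad\text{on }[0,1]^2.$$

Taking $q=0$ shows that both right sides are non-negative. Their sum is the derivative of $p(u,u)$ at $u=1$, so both vanish. Thus $p$ is non-increasing in each variable. Since $p(0,0)=p(1,1)=0$, it vanishes on the square, which is a contradiction.

Now take a sum of $E$ terms (5.4), indexed by $e\in[E]$, and let $\Theta$ be large. For the moment, allow the value zero and unequal means. For term $e$ we use two kinds:

- a *probe*, with mass $\Theta^{-E-1}$, weight $\Theta^{-2e}$ and constant value $\Theta^{3e}a_\pm$;
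- a *mask*, with mass $\Theta^{-e}$ and weight zero, whose value is $0$ with probability $q_\pm$ and $\Theta^{3e+1}$ otherwise.

As $\Theta\to\infty$, the summand of $H$ for probe $e$ and mask $e$ tends to term $e$. The other summands are $O(1/\Theta)$, because $h(x,y)\le\min(x,y)$. Indeed, pairing probe $e$ with a probe or a later mask gives $O(\Theta^{-2e}\Theta^{-e-1}\Theta^{3e})$. Pairing it with a mask $e'<e$ gives $O(\Theta^{-2e}\Theta^{-e'}\Theta^{3e'+1})$.

Fix $\Theta$ and approximate the data by rationals. For a small $\xi>0$, add $\xi$ to all values. In each law, move probability $\xi$ to a positive value of size $O(1/\xi)$, chosen so that the two means of each kind agree. Exactly one argument of $h$ contains such a value with probability $O(\xi)$, and then $h=O(1)$. Both arguments do so with probability $O(\xi^2)$, and then $h=O(1/\xi)$. So $H$ changes by $O(\xi)$. □

### 5.3 The symbols

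By Lemma 10, choose a family of kinds such that, for $k=\ell+1\in\mathcal K$,

$$-4^{-\ell}H(\sigma)=U_k(\sigma)+(\text{a function of }\ell)\quad\text{up to an error of at most }\delta/4.\tag{5.5}$$

Give these kinds the parameter $u_r=\frac12$, and multiply their weights by a small $\zeta>0$. Add one *profile kind* for each pair $(u_r,v_r)$ of Lemma 9, with mass one and with both laws concentrated at a small number $t$.

The construction uses rational parameters $\zeta,t,\eta,\tau$ and $1/N$, where $N$ is an integer. They are chosen in this order, each small in terms of the earlier ones. The profile weights will be adjusted slightly. All estimates are uniform under these adjustments, and $\sum_rv_r\le2$ throughout.

There are $N$ colours of each sign. A symbol with law $\nu$ is generated as follows. With probability $t^2w_r$ it has kind $r$, and with the remaining probability it is the *blank* symbol $\varnothing$. A symbol $z$ of kind $r$ also carries one entry for each colour $x$, chosen independently.

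- With probability $1-u_r$, colour $x$ *jams* $z$, and $\omega_x(z)=1/t$.
- Otherwise $\omega_x(z)=\eta\alpha$, where $\alpha$ has law $\alpha_r^\pm$ according to the sign of $x$.

Put $V(z)=v_r/(t^2w_r)$ and $V(\varnothing)=0$. The value $\omega_x(\varnothing)$ is fixed by normalization. Because the two means of each kind agree, it is the same number $\omega_\varnothing=1+O(t)$ for all colours.

We can now write $\Phi=\sum_rv_r\Phi_r$, where $\Phi_r$ is the mean of $p_0$ given that $z_0$ has kind $r$. If the colours in the pool are distinct, their entries are independent. Then $\Phi_r$ and the distance in (5.1) depend only on the signs $\sigma$, and not on $N$. Call this distance $f_k(\sigma)$.

To make $W$ square, add filler labels until there are as many labels as readings. Each filler puts mass $\frac34$ on its own non-blank reading and spreads the rest uniformly. Let $\pi^\pm$ be a uniform colour of sign $\pm$ with probability $1-1/N$. Otherwise it is a uniform label among those that are not colours.

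### 5.4 Three estimates

Let $q=(1-\max_ru_r)/8$. Choose $K_1\ge K$ such that $k(1-q)^{k-1}\le\frac18$ for $k>K_1$. These two numbers depend only on Lemma 9.

#### 5.4.1 Dependence on the pool size

For $k\le K_1$ and distinct colours,

$$\Phi_r(\sigma)=u_r^{\ell}+O(t).\tag{5.6}$$

Indeed, no member jams $z_0$ with probability $u_r^\ell$. In that case the lower bound in (5.3) is $1-O(\eta)$. Otherwise, a member that jams $z_0$ draws the blank with probability $1-O(t)$, so the upper bound in (5.3) is $O(t)$.

#### 5.4.2 Dependence on the signs

Let $k\in\mathcal K$, with distinct colours. In (5.2), condition on the *pattern*, which records the blank positions, the kinds of the other positions, and which members jam them. Its law does not depend on $\sigma$. We may assume that $z_0$ is not blank. Each $\Pi_i$ is a polynomial in $\omega_\varnothing$ and the entries $\eta\alpha$.

Suppose first that $\sum_i\Pi_i>0$ at $\eta=0$. Then $\Pi_0^2/\sum_i\Pi_i$ is smooth there, and its expansion to first order in $\eta$ is affine in the values $\alpha$. Their means do not depend on $\sigma$. So the contribution of this pattern is independent of $\sigma$, up to $O_t(\eta^2)$.

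Suppose next that all $\Pi_i$ vanish at $\eta=0$. The pattern then has $j\ge2$ non-blank positions, and every term of $\Pi_0$ contains a factor $\eta\alpha$. Hence $\Pi_0=O(\eta t^{2-j})$. The pattern has probability $O(t^{2j})$ and $V=O(t^{-2})$, so it contributes $O(\eta t^j)$. For $j\ge3$ this is $O(\eta t^3)$.

If $j=2$, neither non-blank position is jammed. Let these positions be $0$ and $i$, with kinds $r$ and $r'$. Then

$$\Pi_0=(\ell-1)!\,\omega_\varnothing^{\ell-1}\eta\,\Sigma'_{r'},\qquad\Pi_i=(\ell-1)!\,\omega_\varnothing^{\ell-1}\eta\,\Sigma_r,$$

and the other permanents are $O(\eta^2)$. There are $\ell$ choices of $i$. These patterns therefore contribute

$$\eta t^2\sum_{r,r'}v_rw_{r'}(u_ru_{r'})^\ell\,\mathbb E\frac{(\Sigma'_{r'})^2}{\Sigma_r+\Sigma'_{r'}}+O(\eta t^3)+O_t(\eta^2).$$

The fraction equals $\Sigma'_{r'}-h(\Sigma_r,\Sigma'_{r'})$, and $\mathbb E\Sigma'_{r'}$ does not depend on $\sigma$. If $r$ or $r'$ is a profile kind, then $h\le\ell t$. Put $\varepsilon=\zeta\eta t^2$. For $\eta$ small in terms of $t$, we obtain

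$$\Phi(\sigma)=(\text{a function of }\ell)-\varepsilon\,4^{-\ell}H(\sigma)+O(\varepsilon t/\zeta),\tag{5.7}$$

with $H$ as in (5.5).

#### 5.4.3 Large pools

Let $k>K_1$, fix any $\sigma$, and draw the labels as in Lemma 8. Remove the members that are not colours, which can only increase $C_{12}$. Colours may now repeat. In the upper bound of (5.3), keep only the members that draw the blank, and use $\omega_\varnothing\le2$.

With probability tending to one as $N\to\infty$, a symbol $z_0$ of kind $r$ is jammed by at least $(1-u_r)N/2$ colours of each sign. Given such a symbol, each member independently is a jamming colour and draws the blank with probability at least $q$. If $J$ counts these members, then

$$\mathbb E\frac1{1+J/(2t)}\le(1-q)^{k-1}+\frac{4t}{qk}.$$

For the exceptional symbols, every colour that draws the blank still adds at least a positive constant depending on $t$ and $\eta$. The bound is then $O_{t,\eta}(1/k)$. Thus, for small $t$ and large $N$, and uniformly in $k>K_1$ and $\sigma$,

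$$k\,\mathbb E\Phi\le2\Big(\frac18+\frac{4t}q+o(1)\Big)\le\frac12.\tag{5.8}$$

### 5.5 Choice of the parameters

*Proof of Lemma 8.* The quantity $\Phi$ is linear in the weights. By (5.6) and Lemma 9, a change of $O(\zeta+t)$ in the profile weights makes the mean of $\Phi(\sigma)$ exactly $1/k$ for all $k\in\mathcal K$. This is possible because the matrix of the linear system is within $O(t)$ of $(u_r^{k-1})$, which has full row rank. For small $\zeta$ and $t$, we also have $k\Phi(\sigma)\le1-2g$ for all other $k\le K_1$ and all $\sigma$.

If $t/\zeta$ is small, (5.5) and (5.7) give $|\Phi-1/k-\varepsilon U_k|\le\frac34\delta\varepsilon$ for $k\in\mathcal K$.

Now take $\tau$ small. By (5.1) and the same linear system, a further change of $O(\tau)$ in the profile weights gives $\mathbb Ef_k$ the required coefficient of $\tau^2$. A final change of $O(\tau^3)$ in the weights makes all numbers $\sqrt{2\tau V(z)}$ rational. Then $W$ is rational, with positive entries and distinct rows, and $f_k$ satisfies both conditions in part 1.

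Take $N\ge\tau^{-2}$ large enough for (5.8). For $k\le K_1$, the labels $x_j$ are distinct colours with probability $1-O(\tau^2)$. The bound $C_{12}=O(\tau)$ follows from (5.1) after removing the members that are not colours. This proves part 1. Together with (5.1) and (5.8), it also proves part 2.

For part 3, consider the symbols jammed by a colour $x$ and not by a colour $x'$. They have probability $\Omega(t)$ under $x$, and $O(t^2)$ under $x'$ and under labels 1 and 2. A filler is separated from every other label by its own reading. These bounds do not depend on $\tau$ or $N$, so it suffices to decrease $g$.

Finally, all choices are effective. The nodes of Lemma 9 are computable, and the family in (5.5) is found by a search through rational data. The implied constants come from the explicit inequalities above and from Taylor remainders of finitely many explicit functions. □

## 6 Number of tests

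Take the data of Lemma 7, and define

$$U_k(\sigma)=\sum_{\emptyset\ne S\subseteq[k-1]}\sqrt{\frac2{|S|+1}}\;a(k,|S|+1)\,\sigma^S.$$

For an item $i$ in a design $G$ with sizes in $\mathcal K$, this gives

$$\sum_{P\ni i}U_{|P|}(\sigma_{P\setminus i})=\sum_{T\ni i}\sqrt{\frac2{|T|}}\;a_T(G)\,\sigma^{T\setminus i}.\tag{6.1}$$

Apply Lemma 8. We generate independent labels by first giving each item a uniform sign. Below, the constants in $O(\delta)$ depend only on the data of Lemma 7, and no implied constant depends on $G$. So we can first choose $\delta$ small compared with $\gamma$, and then choose $\tau$, without knowing whether $\mathcal M$ halts.

### 6.1 Upper bound

Suppose that $\mathcal M$ halts, and let $G$ be the design of Lemma 7(1). Each item lies in at most $|\mathcal K|$ pools, so the sum in the definition of $F^B_{12}$ is $O(\tau)$. Replacing $B_{12}$ by $f_k$ changes each term of $F^B_{12}$ by $O(\tau^3)$.

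A random variable $X=O(\tau)$ satisfies $-\log\mathbb Ee^{-X}=\mathbb EX-\frac12\mathrm{Var}X+O(\tau^3)$. The monomials in (6.1) are orthonormal, and each set $T$ occurs for $|T|$ items. Hence

$$F^B_{12}(G)=\tau|G|-\tau^2\varepsilon^2\Big(\sum_Pb(|P|)+\sum_Ta_T(G)^2+O(\delta)|G|\Big)+O(\tau^3)|G|.$$

By Lemma 7(1), this is at least $(\tau-\frac25\gamma\tau^2\varepsilon^2)|G|$.

For any other pair of labels, a uniformly chosen reading from the pool already has laws at total variation distance at least $g/K$. So $B_{ab}\ge g^2/(2K^2)\ge\tau$, and $F^B_{ab}(G)\ge\tau|G|$. Lemma 3 now gives

$$c^+\le c_1:=\big(\tau-\tfrac25\gamma\tau^2\varepsilon^2\big)^{-1}.\tag{6.2}$$

### 6.2 Lower bound

In an arbitrary design, two items may share so many pools that the expansion above is not valid. We use a change of measure instead.

**Lemma 11.** *Let $\psi_S$ be real numbers, for $1\le|S|\le K$, with $\sum_{S\ni j}|\psi_S|\le\Lambda$ for every $j$. Let $\mu_y(\sigma)$ be proportional to $\exp(-y\sum_S\psi_S\sigma^S)$. Then for $0\le y\le1$ and $1\le|S|\le K$,*

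$$\mathbb E_{\mu_y}\sigma^S=-y\psi_S+O(y^2),\qquad\mathrm{KL}(\mu_y\|\mu_0)=\frac{y^2}2\sum_S\psi_S^2+O\Big(y^3\sum_S|\psi_S|\Big).$$

*The constants depend only on $K$ and $\Lambda$.*

The proof is in Appendix A.

Suppose that $\mathcal M$ does not halt, and let $G$ be any design. Let $G'$ consist of its pools with sizes in $\mathcal K$, and take $\theta_T$ from Lemma 7(2) for $G'$. For each item $i$, let $\mu^{(i)}$ be the measure of Lemma 11 on the other signs, with $y=\tau\varepsilon$ and $\psi_{T\setminus i}=\sqrt{2/|T|}\,\theta_T$ for $T\ni i$. Jensen's inequality gives

$$F^C_{12}(G)\le\sum_i\Big(\mathrm{KL}(\mu^{(i)}\|\mu_0)+\sum_{P\ni i}\mathbb E_{\mu^{(i)}}\,\mathbb E\big[C_{12}(\beta_{P\setminus i})\mid\sigma\big]\Big).$$

By Lemma 8(2), each pool outside $G'$ contributes at most $(1-g)\tau$. By Lemma 8(1), Lemma 11 and (6.1), the pools of $G'$ contribute

$$\tau|G'|-\tau^2\varepsilon^2\Big(\sum_{P\in G'}b(|P|)+2\sum_T\theta_Ta_T(G')+O(\delta)|G'|\Big)+O(\tau^3)|G'|.$$

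Here we used that $f_k-\mathbb Ef_k-\tau\varepsilon U_k$ has no constant term, and that its coefficients in the basis $\sigma^S$ are at most $\delta\tau\varepsilon$ in absolute value. The relative entropies contribute $\tau^2\varepsilon^2\sum_T\theta_T^2+O(\tau^3)|G'|$.

By (4.3), and for small $\tau$, it follows that $F^C_{12}(G)\le(\tau-\frac35\gamma\tau^2\varepsilon^2)|G|$. Lemma 4 gives

$$c^-\ge c_2:=\big(\tau-\tfrac35\gamma\tau^2\varepsilon^2\big)^{-1}.\tag{6.3}$$

### 6.3 Results

The instance and the rational numbers $c_1<c_2$ were computed from $\mathcal M$ alone. Inequalities (6.2) and (6.3) therefore prove Theorem 1. □

## 7 Discussion

### 7.1 Lower bounds on the number of tests

Corollary 2 applies to any formula that can be evaluated to arbitrary precision, such as an optimum of a computable continuous function over a simplex. It also applies to any effectively enumerable hierarchy of converse bounds. However far the genie arguments of Scarlett and Cevher (2017) and Arends (2022) are refined in this way, there will be a matrix for which they miss the optimal constant.

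### 7.2 Scope of the result

The constructed matrices have very many labels, and two of their rows are almost equal. The theorem does not decide computability for a fixed number of labels or for uniform errors, and it does not concern adaptive designs. The ratio $c_2/c_1$ is close to one and depends on the machine, so approximation within a fixed factor is not excluded. We also leave open whether $c^-=c^+$ for every instance.

## 8 Conclusion

Under independent misclassification by a matrix with positive entries and distinct rows, the best non-adaptive design uses order $n\log n$ tests. When the number of labels is unrestricted, no algorithm determines the leading constant to arbitrary precision. The reason is that an optimal design must balance the fluctuations of overlapping pools, and a single matrix can make this task as hard as the halting problem.

## A Proof of lemmas

### Proof of Lemma 3

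As in Hintze et al. (2024), a few individual tests take the place of the genie.

Let $F=\min_{a\ne b}F^B_{ab}(G)$, fix $\delta>0$, and put $L=\lceil(1+\delta)F^{-1}\log n\rceil$. Identify the population with $\mathbb Z_n$. For each $l\in[L]$ and each item $u$ of $G$, choose $s_{l,u}\in\mathbb Z_n$ such that all differences $s_{l,u}-s_{l,u'}$ with $u\ne u'$ are distinct and non-zero. A random choice works for large $n$.

For every $l$ and every $z\in\mathbb Z_n$, test the copy of $G$ given by $u\mapsto z+s_{l,u}$. Each item plays each role $L$ times, and the copies containing it are otherwise disjoint. Also test each item individually $\lceil\delta\log n\rceil$ times.

Given $\beta$, the individual tests yield independent guesses, each wrong with probability at most $n^{-\delta'}$ for some $\delta'>0$. By a union bound, with high probability no item has more than $2/\delta'$ wrong guesses among its $O(\log n)$ companions.

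Estimate each label by maximum likelihood from the copies of $G$, using the guesses for its companions. Since $W$ is positive, the wrong guesses change the log-likelihoods by $O(1)$. An error at an item of label $a$ thus requires the true likelihood ratio of some $b\ne a$ against $a$ to exceed a positive constant.

Apply Markov's inequality to the square root of this ratio. Any assignment of the $O(\log n)$ companion labels has at most $1+o(1)$ times its probability under independent labels. So the event has probability $O(e^{-LF})=O(n^{-1-\delta})$, and a union bound gives $P_e\to0$. The number of tests is $nL|G|+n\lceil\delta\log n\rceil$, and $\delta$ was arbitrary. □

### One reading in a large pool

**Lemma 12.** *Fix the labels in a pool of size $k$. Let $Z$ be the reading of one member and $Y$ the outcome. Then $\mathbb E[\mathbb P(Z\mid Y)/\mathbb P(Z)]\le1+O(1/k)$ and $C_{ab}(x)=O(1/k)$, with constants depending only on $W$.*

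*Proof.* We use the decomposition of Balle et al. (2019). Each reading can be generated so that it is uniform with probability $q=d\min W_{ab}$. Reveal which of the other members are uniform, say $J$ of them, and reveal the readings of the rest. This can only increase both quantities.

Let $\mu_z$ be the law of the histogram of $J$ uniform readings and one reading $z$. Let $\bar\mu$ be the uniform average of these laws, and put $\mu^a=\sum_zW_{az}\mu_z\ge q\bar\mu$. Since $\mu_z(y)/\bar\mu(y)=dy_z/(J+1)$,

$$\sum_y\frac{(\mu_z-\bar\mu)^2}{\bar\mu}=\frac{d-1}{J+1}.$$

By the triangle inequality, every mixture $\mu$ of the $\mu_z$ has $\chi^2(\mu\|\mu^a)\le4d/(q(J+1))$. If the member has label $a$, the first quantity is at most $1+\mathbb E\sum_zW_{az}\chi^2(\mu_z\|\mu^a)$. The second is at most $\mathbb E\chi^2(\mu^b\|\mu^a)$. Finally, $\mathbb E[1/(J+1)]\le1/(qk)$. □

### Proof of Lemma 4

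Fix $\delta\in(0,\frac14)$ and a design with $m\le(1-4\delta)r^{-1}n\log n$ tests. Until the last step, let the labels be independent with law $\pi$. For $U\subseteq[n]$, let $Y_U$ be the outcomes after subtracting the readings of all items outside $U$. Put

$$f_U=-\log\mathbb P(\beta_U\mid Y_U),\qquad H_U=\mathbb Ef_U.$$

**Step 1: the conditional entropy is large.** Fix $i\in U$ and condition on $\beta_{U\setminus i}$. Let $\mu$ and $\mu'$ be the laws of $Y_U$ for $\beta_i=a$ and $\beta_i=b$. Let $S_i$ be the sum of $C_{ab}$ over the restricted pools that contain $i$.

We use the tilting argument of Shannon et al. (1967). Choose $s$ minimizing $Z=\sum\mu^s\mu'^{1-s}$, so that $Z\ge e^{-S_i}$. Under the product measure $\mu^s\mu'^{1-s}/Z$, the variable $\log(\mu/\mu')$ has mean zero. The likelihood ratio of each test is bounded above and below in terms of $W$. Its logarithm therefore has second moment $O(B_{ab})$, and the total variance is $O(S_i)$. By Jensen's inequality,

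$$\sum\min(\mu,\mu')\ge Ze^{-O(\sqrt{S_i})}=\Omega\big(e^{-(1+\delta)S_i}\big).$$

A conditional entropy is at least the error probability of the best guess. Here that probability is at least $\min(\pi_a,\pi_b)\sum\min(\mu,\mu')$. The chain rule, Jensen's inequality and the hypothesis for the restricted design now give

$$H_U\ge\sum_{i\in U}H(\beta_i\mid\beta_{U\setminus i},Y_U)=\Omega\big(|U|\,e^{-(1+\delta)rm/|U|}\big).$$

In particular, $H_U=\Omega(n^\delta)$ whenever $|U|\ge(1-2\delta)n$.

**Step 2: no item is influential.** Fix a set $U_0$ of $\lceil(1-\delta)n\rceil$ items, and put $\rho=(\log n)^2/n$. Choose $U\subseteq U_0$ minimizing $\log(1+H_U)+\rho|U_0\setminus U|$. Since $H_{U_0}\le n\log d$, we have $|U_0\setminus U|=o(n)$, and Step 1 applies. By minimality,

$$H_U-H_{U\setminus i}\le\rho(1+H_U)\qquad(i\in U).\tag{A.1}$$

**Step 3: concentration.** Let $\xi_i$ consist of the label and all readings of item $i$. These variables are independent. By Bayes' rule,

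$$D_i:=f_U-f_{U\setminus i}=\log\frac{\mathbb P(\xi_i\mid\beta_U,Y_U)}{\mathbb P(\xi_i\mid Y_U)},$$

so $\mathbb Ee^{-D_i}\le1$. Put $L_i=\sum_{P\ni i}1/|P\cap U|$, and note that $\sum_{i\in U}L_i\le m$. The tests are independent given the labels, so Cauchy–Schwarz and Lemma 12 give

$$\big(\mathbb Ee^{D_i/2}\big)^2\le\mathbb E\frac{\mathbb P(\xi_i)}{\mathbb P(\xi_i\mid Y_U)}\cdot\mathbb E\frac{\mathbb P(\xi_i\mid\beta_U,Y_U)}{\mathbb P(\xi_i)}\le d\,e^{O(L_i)}.$$

Hence $\mathbb E[D_i^2;\,D_i>T_i]\le1/n$ for some positive $T_i=O(L_i+\log n)$. For $x\le T_i$ we have $x^2\le(2+T_i)(x+e^{-x}-1)$. Therefore

$$\mathbb ED_i^2\le(2+T_i)\,\mathbb ED_i+1/n.$$

The variable $f_{U\setminus i}$ does not depend on $\xi_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and (A.1) give

$$\mathrm{Var}f_U\le\sum_{i\in U}\mathbb ED_i^2=O(H_U\log^3n).$$

By Chebyshev's inequality, $\mathbb P(f_U\le H_U/2)\to0$.

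**Step 4: fixed proportions.** Even a decoder that knows every $\xi_i$ with $i\notin U$ succeeds together with $f_U>H_U/2$ with probability at most $e^{-H_U/2}$.

The event $\beta\in\mathcal B(\pi)$ has probability $\Theta(n^{-(d-1)/2})$. Given $(\xi_i)_{i\in U_0}$, its probability is $O(n^{-(d-1)/2})$, because $\lfloor\delta n\rfloor$ independent labels remain. Conditioning on this event gives the model of Section 3, in which

$$1-P_e\le O\big(\mathbb P(f_U\le H_U/2)\big)+O\big(n^de^{-H_U/2}\big)\to0.\qquad\square$$

### Proof of Lemma 11

Condition on the signs outside $S$. The terms of the exponent that meet $S$ have total size at most $yK\Lambda$. Expanding the exponential gives

$$\mathbb E_{\mu_y}[\sigma^S\mid\text{signs outside }S]=-y\sum_{S'\supseteq S}\psi_{S'}\,\sigma^{S'\setminus S}+O(y^2).$$

This first shows that $\mathbb E_{\mu_y}\sigma^S=O(y)$ whenever $1\le|S|\le K$. Taking expectations again, the terms with $S'\ne S$ contribute $O(y^2)$. This proves the first formula.

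Let $Z(y)=\mathbb E_{\mu_0}\exp(-y\sum_S\psi_S\sigma^S)$. By the first formula,

$$(\log Z)'(y)=y\sum_S\psi_S^2+O\Big(y^2\sum_S|\psi_S|\Big).$$

The second formula follows by integration, since $\mathrm{KL}(\mu_y\|\mu_0)=y(\log Z)'(y)-\log Z(y)$. □
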